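# Identifying causal graphs by comparing underfitted regression errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study why causal inference by comparing regression errors can profit from models that underfit. We consider almost deterministic systems whose mechanisms are independent draws from a class of smooth stationary Gaussian processes. For a regression of slowly growing capacity, we prove that the ratio of the anticausal to the causal error tends to infinity. The density of the cause may be adapted to the mechanism, the mechanism need not be invertible, the units are arbitrary, and the noise only has to be small. Under the same assumptions, exact regression can select the wrong direction. The asymmetry extends to any number of variables: if no parent is redundant, a greedy comparison of errors recovers the entire causal graph, even when all mechanisms are deterministic. We also prove graph recovery for polynomial regression and mechanisms drawn with the squared exponential kernel.

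## 1 Introduction

Inferring causal relations from observational data requires an asymmetry between cause and effect. The best understood asymmetries come from noise. For instance, additive noise models identify the causal directed acyclic graph (DAG) through the independence of residuals (Hoyer et al., 2009; Peters et al., 2014). Without noise, such criteria lose their force. If three variables are linked by invertible deterministic mechanisms, each is a function of each other one, and all nine rooted trees fit the data exactly. Methods based on conditional independences can accommodate deterministic relations, but leave the structure inside a deterministic cluster undetermined (Li et al., 2024).

For two variables, other asymmetries are available. Information-geometric causal inference assumes that the logarithmic slope of the mechanism is uncorrelated with the density of the cause (Janzing et al., 2012). Under a related postulate, Blöbaum et al. (2019) proved that the mean-squared error (MSE) is smaller in the causal direction, for equally scaled variables and in the limit of small noise. Their method is called Regression Error based Causal Inference (RECI). Daniušis (2026) analyzes a related bivariate criterion based on Dirichlet energies.

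The theorem behind RECI concerns exact conditional expectations. In the experiments of Blöbaum et al., however, models too simple to represent these expectations often worked best, and Stienstra (2026) reports the same effect. Blöbaum et al. close by asking whether this happens because the causal conditional is, in some sense, the simpler one. Kilbertus et al. (2018) illustrate this idea with inverses of polynomials. Marx and Vreeken (2019) and Hlaváčková-Schindler and Marsela (2025) obtain identifiability by *assuming* that the anticausal regression needs at least as many parameters. Bayesian methods with Gaussian process priors express a similar preference for simplicity (Friedman and Nachman, 2000; Dhir et al., 2024).

We derive the missing complexity asymmetry in the small-noise regime, and show that it determines much more than the direction of one arrow:

1. Underfitting makes the error ratio diverge, without any postulate relating the slope to the density of the cause. We give an explicit lower bound on the additional capacity that the anticausal regression needs (Theorem 1).
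2. For squared exponential mechanisms, polynomial regression on a non-redundant set of variables converges factorially fast exactly when that set contains the parents (Theorem 2).
3. Either asymmetry identifies the whole DAG (Theorem 3). To our knowledge, this is the first published or publicly available guarantee that regression errors recover both the skeleton and the orientations inside deterministic clusters.

Section 2 introduces the setting. Section 3 proves the asymmetries, Section 4 turns them into an algorithm, and Section 5 discusses their scope.

## 2 Preliminaries

### 2.1 Problem setting and notation

Let $G$ be a DAG on $\{1,\dots,d\}$ with parent sets $\mathrm{pa}(v)$. The $s$ variables without parents are called *sources* and form a vector $T$. The others satisfy
$$X_v=f_v(X_{\mathrm{pa}(v)}).$$
Thus $X=X(T)$ is a function of the sources. We observe a noisy version $\tilde X$ with
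$$|\tilde X-X|\le M\alpha ,$$
where $\alpha\ge0$ is the noise level and $M<\infty$ may depend on the mechanisms. This covers bounded noise of size $\alpha$ in the structural equations and in the measurements. The noise terms may depend on the causes and on each other.

The symbol $\mathbb E$ denotes expectation over the data for fixed mechanisms. The terms "almost surely", "in probability", $O_P$ and $o_P$ refer to the draw of the mechanisms. For a set $S$ of nodes, $\mathrm{vol}(S)$ is the Lebesgue measure of the support of $X_S$. Its observable counterpart $\mathrm{vol}_k(S)$ is the measure of the $1/k$-neighborhood of the support of $\tilde X_S$.

Our main regression model is a network with one layer of cosine units. For $|S|=m$, let $\mathcal H_k(S)$ consist of the finite sums
$$h(x)=\sum_l b_l\cos(\omega_l\cdot x+\theta_l),\qquad \sum_l|b_l|\le k^d ,$$
whose frequencies lie in a common centered, axis-parallel ellipsoid. Its semi-axes $0<\Omega_i\le k^2$ can be chosen freely subject to
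$$\Omega_1\cdots\Omega_m\,\mathrm{vol}_k(S)\le k^m. \tag{1}$$
Up to a constant, the left side is the usual number of degrees of freedom of a band-limited function on the support (Landau, 1967). For one regressor, (1) amounts to scaling it to the unit interval and allowing frequencies up to $k$. For $j\notin S$, put
$$\mathrm{MSE}_k(j|S)=\inf_{h\in\mathcal H_k(S)}\mathbb E\big[(\tilde X_j-h(\tilde X_S))^2\big].$$
We define $\mathrm{MSE}^{\rm poly}_k(j|S)$ in the same way, using polynomials of degree at most $k$ whose absolute coefficients sum to at most $k$.

### 2.2 General idea

Let $E=\phi(C)$ with $\phi$ increasing, and scale both variables to $[0,1]$. A small ripple of frequency $\omega$ in $\phi$ appears in $\phi^{-1}$ with local frequency $\omega/\phi'$. The mean slope is one, so $\min\phi'<1$ unless $\phi$ is linear.

A model with cutoff $k$ misses the ripples above $k$ in the causal direction. In the anticausal direction, it already misses those above $k\min\phi'$ on part of the domain. If the spectrum decays quickly, the second loss is larger by an unbounded factor, which no fixed density or choice of units can offset.

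Frequency distortions of this kind have been used to estimate deformations of stationary processes (Clerc and Mallat, 2003). In our setting, the deformation is produced by the random function itself.

### 2.3 Assumptions

1. **Compact support:** $T$ has a bounded density on a fixed compact box $\mathcal T\subset\mathbb R^s$. The density is bounded away from zero on compact subsets of the interior. It may depend on the mechanisms in any way, and the sources may be dependent.

2. **No redundant parents:** For each non-source $v$, there are $|\mathrm{pa}(v)|$ vertex-disjoint directed paths from the sources to $\mathrm{pa}(v)$. Paths of length zero are allowed.

3. **Independent smooth mechanisms:** $f_v(x)=g_v(L_vx)$, where $L_v$ is an unknown positive diagonal matrix. The $g_v$ are independent, nonzero, centered stationary Gaussian processes whose spectral measures $\mu_v$ have radial densities. With $\tau_v(R)=\mu_v(|\omega|>R)$, one of the following holds for all $v$:
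   - **(a)** As $R\to\infty$, we have $\log\tau_v(R)=o(R)$ and $\tau_v(\lambda R)/\tau_v(R)\to0$ for every $\lambda>1$.
   - **(b)** The covariance of $g_v$ is a multiple of $e^{-|z-z'|^2/2}$.

4. **Underfitting:** In case (a), $k\to\infty$ and $k\le\log(1/\alpha)$. The value $\alpha=0$ is allowed.

Assumption 2 holds for all polytrees and also permits undirected cycles. If it fails, Menger's theorem shows that some parent vector is a smooth function of fewer variables, so it has no joint density.

Case (a) includes the spectral densities $\exp(-|\omega|^\gamma)$ with $0<\gamma<1$, and different nodes may have different spectra. In both cases all spectral moments are finite, so the mechanisms are infinitely differentiable. Some asymmetric assumption is unavoidable, because an invertible deterministic relation can be read in either direction.

Our conclusions persist under any law of the mechanisms that is absolutely continuous with respect to the one above. For example, one may condition on invertibility.

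## 3 Theory

Assumptions 1–3 are in force unless stated otherwise. The letters $K$ and $c$ denote positive constants that do not depend on $k$ and may change between occurrences. A statement in probability holds on a countable union of events once it holds on each of them. We use this to treat random bounds and rational parameters as constants.

### 3.1 Relations between variables

We first determine which mechanisms enter a given regression. Attach a weight $w_{pu}$ to each arrow $p\to u$. Define row vectors $D_u(w)\in\mathbb R^s$ as the unit vectors for the sources, and by $D_u=\sum_{p\in\mathrm{pa}(u)}w_{pu}D_p$ otherwise. By the chain rule,
$$\nabla X_u(t)=D_u(w(t)),\qquad w_{pu}(t)=\partial_pf_u(X_{\mathrm{pa}(u)}(t)).$$
Let $D_S$ have the rows $D_i$, $i\in S$, and let $r(S)$ be its maximal rank over all $w$. Giving weight one to the paths in Assumption 2 and weight zero to all other arrows shows that $r(\mathrm{pa}(v))=|\mathrm{pa}(v)|$.

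We call $(S,j)$ a *relation* if $j\notin S$ and $r(S\cup\{j\})=r(S)=|S|$. Wherever $D_S$ has full rank, $X_j$ is then locally a smooth function of $X_S$. Moreover, there is a unique vector $\beta(w)$, supported on $S\cup\{j\}$, with $\beta_j=1$ and $\sum_u\beta_uD_u=0$. Define rational functions $\kappa_u(w)$ in reverse topological order by
$$\kappa_u=\beta_u+\sum_{v:\,u\to v}w_{uv}\kappa_v. \tag{2}$$
Rearranging sums gives, for arbitrary numbers or vectors $y_u$,
$$\sum_u\beta_uy_u=\sum_u\kappa_u\Big(y_u-\sum_{p\in\mathrm{pa}(u)}w_{pu}y_p\Big). \tag{3}$$
A node $v$ is *involved* in the relation if $\kappa_v\not\equiv0$.

**Lemma 1 (Involved mechanisms).** *Let $(S,j)$ be a relation.*

*(i) No source is involved. If $v$ is involved and $P=\mathrm{pa}(v)$, then $D_P=A(w)D_S$ for a matrix $A(w)$, wherever $D_S$ has full rank. In particular, $|P|\le|S|$.*

*(ii) Either $j$ is involved, or there is a path $j\to v_1\to\dots\to v_n$ in which all $v_i$ are involved and only $v_n$ belongs to $S$.*

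*(iii) Replace $f_v$ by $f_v+\varepsilon g$, and move $t$ with $\varepsilon$ so that $X_S$ stays fixed. Where $D_S$ has full rank, $dX_j/d\varepsilon=\kappa_v\,g(X_{\mathrm{pa}(v)})$.*

*(iv) If $|P|=|S|$ and $P\ne S$ in (i), then $|\det A(w)|$ is not constant.*

**Proof:** (i) Taking $y_u=D_u$ in (3) shows that $\kappa$ vanishes on the sources. Now differentiate $\sum_u\beta_uD_u=0$ with respect to $w_{pv}$, and apply (3) to $y_u=\partial D_u/\partial w_{pv}$. This gives
$$\kappa_vD_p+\sum_{i\in S}\frac{\partial\beta_i}{\partial w_{pv}}D_i=0.$$
Hence all minors of order $|S|+1$ of $D_{S\cup P}$ vanish for generic $w$, and therefore for all $w$.

(ii) If $\kappa_j\equiv0$, then $j$ has an involved child, by (2) and $\beta_j=1$. An involved node outside $S\cup\{j\}$ has $\beta_u=0$, so it also has an involved child. Following such children must lead into $S$.

(iii) Apply (3) to $y_u=dX_u/d\varepsilon$. The left side is $y_j$. For a non-source $u$, the bracket on the right equals $g(X_{\mathrm{pa}(v)})$ if $u=v$, and zero otherwise.

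(iv) Choose $p\in P\setminus S$. Multiply the weights into $p$ by $\lambda>0$ and those out of $p$ by $1/\lambda$. If $p$ is a source, also multiply the $p$-th component of every $D_u$ by $\lambda$, which does not affect $A$. The result is that $D_p$ is multiplied by $\lambda$ and all other rows are unchanged. So $\det A$ is multiplied by $\lambda$. It is generically nonzero because $r(P)=|P|$. $\square$

Below, "is a function of" means equality with a measurable function for almost every value of $T$.

**Lemma 2 (Genericity).**

*(i) If $t$ and $t'$ differ in every coordinate, then $(w(t),w(t'))$ has a density.*

*(ii) If $r(S\cup\{j\})>r(S)$, then almost surely $X_j$ is not a function of $X_S$.*

*(iii) Let $v$ be involved in a relation $(S,j)$, and let $P=\mathrm{pa}(v)$. Almost surely, if $X_j$ is a function of $X_S$, then so is $X_P$.*

**Proof:** (i) The values and gradients of $f_v$ at two distinct points form a nondegenerate Gaussian vector. Indeed, the variance of a nontrivial linear combination is the integral of the squared modulus of a nonzero analytic function against a spectral density. Now condition successively in topological order. At each step the two parent vectors differ, so the two new values differ almost surely and the new weights have a conditional density.

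In particular, a nonzero rational function of $w(t)$ is almost surely nonzero at any given $t$. By Fubini's theorem, it is almost surely nonzero at almost every $t$.

(ii) Almost surely, both ranks are maximal near the center of $\mathcal T$. By the constant rank theorem, there are local coordinates in which $X_j$ is one coordinate and $X_S$ depends only on the others.

(iii) Only null sets matter, so let $T$ be uniform. Let $T'$ be an independent copy of $T$ conditionally on the mechanisms and on $X_S(T)$. Let $\rho$ be the covariance function of $f_v$. For a rational vector $z$, write
$$f_v=f^\circ+\varepsilon\,\rho(\cdot-z),\qquad \varepsilon=f_v(z)/\rho(0). \tag{4}$$
The Gaussian variable $\varepsilon$ is independent of $f^\circ$. Condition on $f^\circ$ and on the other mechanisms.

Up to a null set, the pairs $(\varepsilon,t)$ are covered by countably many charts with coordinates $(\varepsilon,x,y)$, where $x=X_S$. On each pair of charts, $(\varepsilon,T,T')$ has a density in the coordinates $(\varepsilon,x,y,y')$. The difference $X_j(T)-X_j(T')$ is smooth in these coordinates, so its $\varepsilon$-derivative vanishes almost everywhere on its zero set. By Lemma 1(iii), $X_j(T)=X_j(T')$ therefore almost surely implies
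$$\kappa_v(w(T))\,\rho(X_P(T)-z)=\kappa_v(w(T'))\,\rho(X_P(T')-z).$$
This holds for all rational $z$, hence for all $z$. Both factors $\kappa_v$ are nonzero. Since $\mu_v$ has a density, $|\rho|$ attains its maximum only at zero. Thus $X_P(T)=X_P(T')$, which proves the claim. $\square$

### 3.2 Error asymmetry theorem

In this subsection we also impose Assumptions 3(a) and 4. We call $(S,j)$ a *competitor* of $v$ if it is a relation involving $v$, and $P=\mathrm{pa}(v)$ satisfies $|P|=|S|$ and $P\neq S$. We write $m=|S|$. The basic example is the graph $C\to E$, where the anticausal regression $(\{E\},C)$ is a competitor of $E$.

For a competitor, let $\mathcal U$ be the set of interior points $t$ at which $D_S$ and $D_P$ have rank $m$ and $\kappa_v\ne0$. It is open and almost surely has full measure in $\mathcal T$. If $X_j$ is a function of $X_S$, define
$$\Lambda=\frac{\mathrm{vol}(S)}{\mathrm{vol}(P)}\,\sup_{t\in\mathcal U}|\det A(w(t))| .$$
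Otherwise put $\Lambda=\infty$.

**Lemma 3 (Compression).** *Almost surely, $\Lambda>1$.*

**Proof:** Suppose $X_j$ is a function of $X_S$. Near each point of $\mathcal U$ we have $X_P=a(X_S)$ for a smooth map $a$ with derivative $A$. By Lemma 2(iii) and continuity, these local maps combine into one smooth map on the open set $X_S(\mathcal U)$.

Next, $X_P(\mathcal U)$ has measure $\mathrm{vol}(P)$. To see this, apply Sard's theorem to every relatively open face of $\mathcal T$, including the interior. Almost every value of $X_P$ is attained at a point where the restriction of $X_P$ to a face is a submersion. By the implicit function theorem, this value is also attained at a nearby interior point of full rank. Passing to $\mathcal U$ removes a null set of such points, which removes only a null set from the image of a submersion.

By Lemmas 1(iv) and 2(i), the continuous function $|\det Da|$ is almost surely not constant. If its supremum is finite, the area formula gives
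$$\mathrm{vol}(P)\le\int_{X_S(\mathcal U)}|\det Da|\,dx<\mathrm{vol}(S)\sup|\det Da|.$$
If it is infinite, there is nothing to prove. $\square$

We need two preparations for the error estimates. First, every $h\in\mathcal H_k(S)$ is $k^{d+2}$-Lipschitz. Replacing $\tilde X$ by $X$ therefore changes its residual by $O(e^{-k/2})$. By Assumption 3(a), any exponentially small term is $o(\sqrt{\tau_v(qk)})$ for each fixed $q$. For large $k$ we also have
$$\mathrm{vol}(S)\le\mathrm{vol}_k(S)\to\mathrm{vol}(S). \tag{5}$$
The same statements hold at capacity $\lambda k$ for fixed $\lambda$. We can thus work with the noiseless variables.

Second, let $\eta$ be a real even function on $\mathbb R^n$ whose Fourier transform $\hat\eta$ is smooth, compactly supported and takes values in $[0,1]$. Define the filter
$$\eta_k(y)=k^n\eta(ky)e^{-k|y|^2/2}.$$
Then $\hat\eta_k(\omega)$ is the mean of $\hat\eta(\omega/k+N/\sqrt k)$ for a standard normal vector $N$. Consequently:

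- If $\hat\eta=1$ near a compact set $F$, then $\hat\eta_k=1+O(e^{-ck})$ on $kF$.
- If a closed set $F$ misses the support of $\hat\eta$, then $\hat\eta_k=O(e^{-ck})$ on $kF$, both uniformly and in $L^1$.
- $\int|y|^l|\eta_k|=O(k^{-l})$ for $l\ge0$, and $\int_{|y|>r}|\eta_k|=O(e^{-ck})$ for fixed $r>0$.

**Lemma 4 (Causal error).** *Let $v$ be a non-source with $P=\mathrm{pa}(v)$ and $m=|P|$, and fix $q>0$. On the event $q^m\det(L_v)\,\mathrm{vol}(P)<1$,*
$$\mathrm{MSE}_k(v|P)=O_P(\tau_v(qk)).$$

**Proof:** Put $Z=L_vX_P$. We may assume that $|Z|\le R-1$ and $q_1^m\det(L_v)\mathrm{vol}(P)<1$ for constants $R$ and $q_1>q$. Choose $\hat\eta$ equal to one near $\{|\omega|\le q\}$ and supported in $\{|\omega|<q_1\}$. Let
$$h_0=\eta_k*(g_v1_{\{|z|\le R\}}).$$
For $|z|\le R-1$, the second moment of $g_v(z)-h_0(z)$ is
$$\int|1-\hat\eta_k(\omega)+O(e^{-ck})|^2\,d\mu_v(\omega)\le2\tau_v(qk)+O(e^{-ck}).$$
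The map $t\mapsto Z(t)$ is independent of $g_v$, and $T$ has a bounded density. Integrating over $\mathcal T$ and applying Markov's inequality shows that $h_0$ has error $O_P(\tau_v(qk))$.

We have $|\hat h_0|\le K\hat\eta_k$. Deleting the frequencies above $q_1k$ therefore changes $h_0$ uniformly by $O(e^{-ck})$. What remains is a superposition of cosines with total amplitude $O(k^m)=o(k^d)$. As a function of $X_P$, it has frequencies in the ellipsoid with semi-axes $q_1k(L_v)_{ii}$. This ellipsoid satisfies (1) for large $k$, by (5). Riemann sums give members of $\mathcal H_k(P)$ that approximate the superposition arbitrarily well. $\square$

The lower bound must hold for all regression functions at once. We use a filter that almost annihilates all of them but retains the ripples of $f_v$.

**Lemma 5 (Anticausal error).** *Let $(S,j)$ be a competitor of $v$. Fix $\zeta\in\mathbb R^m$ and $q,W>0$. Let $e_k$ be the infimum of $\mathbb E[(X_j-h(X_S))^2]$ over cosine sums with $\sum_l|b_l|\le k^{d+1}$ and $|\omega_l\cdot\zeta|\le Wk$. On the event that*
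$$q\,|L_vA(w(t_0))\zeta|>W\quad\text{for some }t_0\in\mathcal U,$$
*we have $\tau_v(qk)=O_P(e_k)$.*

**Proof:** *Localization.* Near $t_0$, choose a closed $m$-dimensional axis-parallel cube $\Sigma$ that $X_S$ maps diffeomorphically onto a neighborhood of a closed ball $B$. Using the inverse map, regard $X_j$, $L_vX_P$ and $\kappa_v$ as functions $\Psi$, $a$ and $\kappa$ of $x\in B$. For small enough $\Sigma$ and $B$, Assumption 1 gives
$$\mathbb E[(X_j-h(X_S))^2]\ge c\int_B(\Psi-h)^2dx\qquad\text{for all }h. \tag{6}$$
We can also choose $W'>W$ and a closed cone $\Gamma$ with nonempty interior such that, on $B$,
$$|\kappa|>1/K,\qquad\|\kappa\|_{C^1}+\|a\|_{C^2}<K,\qquad q|\omega\cdot\partial_\zeta a|>W'|\omega|\quad(0\ne\omega\in\Gamma). \tag{7}$$
All these objects can be taken from countable families, so we regard them as fixed.

*Linearization.* Split $g_v=g_<+g_>$ into its independent parts with frequencies below and above $qk$. By Sobolev embedding, $g_>\to0$ in probability in $C^2$ on compact sets. A superscript $\sigma\in[0,1]$ will refer to the system in which $g_v$ is replaced by $g_<+\sigma g_>$.

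The diffeomorphism property and (7) are open conditions. With probability tending to one, they hold for all $\sigma$. Moreover, $\kappa^\sigma-\kappa\to0$ uniformly, in probability. Lemma 1(iii) and implicit differentiation on $\Sigma$ give
$$\partial_\sigma\Psi^\sigma=\kappa^\sigma g_>(a^\sigma),\qquad|\partial_\sigma a^\sigma|\le K|g_>(a^\sigma)|.$$
Hence $|\partial_\sigma g_>(a^\sigma)|\le o_P(1)\,|g_>(a^\sigma)|$. Gronwall's inequality and integration over $\sigma$ yield, uniformly on $B$,
$$\Psi=\Psi^0+(1+o_P(1))\,\kappa^0g_>(a^0). \tag{8}$$
Now condition on $g_<$ and the other mechanisms, on the event that the system with $\sigma=0$ has the diffeomorphism property and satisfies (7). Then $\Psi^0,\kappa^0,a^0$ are fixed, and $g_>$ keeps its law.

*Filtering.* Choose a one-dimensional $\hat\eta$ that equals one near $[-W,W]$ and is supported in $(-W',W')$. Let $B'$ be the concentric ball with half the radius of $B$, and denote its radius by $r|\zeta|$. Define
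$$QF(x)=F(x)-\int_{-r}^r\eta_k(y)F(x-y\zeta)\,dy,\qquad x\in B'.$$
The operators $Q:L^2(B)\to L^2(B')$ are bounded uniformly in $k$. For every admissible $h$,
$$Qh=O(k^{d+1}e^{-ck}). \tag{9}$$
Let $F_\omega=\kappa^0e^{i\omega\cdot a^0}$. For $\omega\in\Gamma$ with $qk<|\omega|\le2qk$, Taylor's theorem gives
$$F_\omega(x-y\zeta)=F_\omega(x)\,e^{-iy\,\omega\cdot\partial_\zeta a^0(x)}+O(|y|+ky^2).$$
Since $|\omega\cdot\partial_\zeta a^0|>W'k$, it follows that $QF_\omega=F_\omega+O(1/k)$ uniformly.

Put $Y=Q[\Psi^0+\kappa^0g_>(a^0)]$ and $\tau=\tau_v(qk)$. For large $k$, each $Y(x)$ is Gaussian with variance
$$\int_{|\omega|>qk}|QF_\omega(x)|^2d\mu_v(\omega)\ge c\,\big(\tau_v(qk)-\tau_v(2qk)\big)\ge c\,\tau.$$
Here we used that $\mu_v$ is radial, and then Assumption 3(a). Thus $|Y(x)|\le\delta\sqrt\tau$ has probability at most $K\delta$. By Markov's inequality, with probability at least $1-2K\delta$ this inequality fails on at least half of $B'$. Therefore $\sqrt\tau=O_P(\|Y\|_{L^2(B')})$.

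Finally, $\|\kappa^0g_>(a^0)\|_{L^2(B)}=O_P(\sqrt\tau)$. By (8) and (9),
$$\|Q(\Psi-h)\|_{L^2(B')}\ge\|Y\|_{L^2(B')}-o_P(\sqrt\tau)$$
uniformly in $h$. The boundedness of $Q$ and (6) complete the proof. $\square$

We can now compare the two errors.

**Theorem 1 (Error asymmetry under underfitting).** *Let Assumptions 1, 2, 3(a) and 4 hold, and let $(S,j)$ be a competitor of $v$. Then $\Lambda>1$ almost surely. For every fixed $\lambda\ge1$,*
$$\frac{\mathrm{MSE}_{\lambda k}(j|S)}{\mathrm{MSE}_k(v|\mathrm{pa}(v))}\longrightarrow\infty$$
*in probability on the event $\{\lambda^{|S|}<\Lambda\}$. For $\lambda=1$, this event has probability one.*

**Proof:** The first claim is Lemma 3. If $X_j$ is not a function of $X_S$, the numerator stays bounded away from zero, while the denominator tends to zero by Lemma 4.

Otherwise, choose $t_0\in\mathcal U$ with $|\det A(w(t_0))|>\lambda^m\mathrm{vol}(P)/\mathrm{vol}(S)$, and put $\bar A=L_vA(w(t_0))$. There are rationals $0<q<q'$ with
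$$q^m|\det\bar A|>\lambda^m/\mathrm{vol}(S),\qquad q'^m\det(L_v)\,\mathrm{vol}(P)<1.$$
By (1) and (5), each ellipsoid allowed in $\mathcal H_{\lambda k}(S)$ is the image of the unit ball under $k\Delta$, where $\Delta$ is positive diagonal and $\det\Delta\le\lambda^m/\mathrm{vol}(S)$.

For any such $\Delta$ we have $|\det(q\bar A\Delta^{-1})|>1$, so this matrix stretches some vector. Hence there are rational $\zeta$ and $W$ with
$$|\Delta\zeta|<W<q|\bar A\zeta|. \tag{10}$$
All frequencies in the ellipsoid then satisfy $|\omega\cdot\zeta|\le Wk$.

Finitely many pairs $(\zeta,W)$ serve all $\Delta$. Indeed, a coordinate vector serves every $\Delta$ whose corresponding entry is sufficiently small. The remaining matrices form a compact set, and (10) is an open condition on $\Delta$.

Applying Lemma 5 to these finitely many pairs gives $\tau_v(qk)=O_P(\mathrm{MSE}_{\lambda k}(j|S))$. Lemma 4 gives $\mathrm{MSE}_k(v|P)=O_P(\tau_v(q'k))$. Since $\tau_v(q'k)/\tau_v(qk)\to0$, the claim follows. $\square$

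### 3.3 Remark

For $C\to E$ with an invertible mechanism $\phi$, we have
$$\Lambda=\frac{\text{mean of }|\phi'|\text{ over the range of }C}{\min|\phi'|},$$
where the mean is taken with respect to the uniform distribution. The anticausal error remains larger by an unbounded factor even if the anticausal model receives $\lambda$ times as many degrees of freedom, for any $\lambda<\Lambda$. This is a precise sense in which the causal regression is simpler. It gives a strict, asymptotic form of the simplicity assumption of Marx and Vreeken (2019).

### 3.4 Polynomial regression

Under Assumption 3(b), the causal error is far below the exponentially small terms neglected above, so a different argument is needed. In this subsection $\alpha=0$.

We use the following form of the two-constants theorem (see Ransford, 1995). Let $F$ and $F'$ be compact subsets of an open disc, where $F\subset\mathbb R$ has positive length. Then there is $\theta>0$ such that every holomorphic $\psi$ with $|\psi|\le1$ on the disc satisfies
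$$\sup_{F'}|\psi|\le\big(\sup_F|\psi|\big)^\theta. \tag{11}$$

For two variables, a classical overconvergence argument suffices and no randomness is needed. The result applies, for instance, to the sums of Gaussian distribution functions simulated by Blöbaum et al. (2019).

**Proposition 1.** *Let Assumption 1 hold and let $E=\phi(C)$, where $\phi$ is entire and not affine. Then $\mathrm{MSE}^{\rm poly}_k(E|C)^{1/k}\to0$, whereas $\mathrm{MSE}^{\rm poly}_k(C|E)\ge K^{-k}$.*

**Proof:** The Taylor polynomials of $\phi$ have bounded coefficient sums and give the first claim.

Since $\phi$ is not affine, there are complex $z_1\ne z_2$ with $\phi(z_1)=\phi(z_2)$. For an admissible polynomial $\pi$, let $R(z)=\pi(\phi(z))-z$. Then $R(z_1)-R(z_2)=z_2-z_1$. Moreover, $|R|\le K^k$ on a fixed disc containing $z_1$, $z_2$ and the support of $C$.

On an interval where the density of $C$ is bounded below, a suitable antiderivative of $R$ is bounded by $K\,\mathbb E[R(C)^2]^{1/2}$. Applying (11) to this antiderivative and then Cauchy's estimate gives $|z_1-z_2|\le K^k\,\mathbb E[R(C)^2]^{\theta/2}$. $\square$

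With more variables, a wrong regression function can be entire too, for example when a variable is predicted from its grandparent. The rate of convergence still distinguishes it.

**Theorem 2 (Factorial convergence characterizes the parents).** *Let Assumptions 1, 2 and 3(b) hold. Almost surely, the following is true for every relation $(S,j)$. If $j$ is a non-source with $\mathrm{pa}(j)\subseteq S$, then*
$$\mathrm{MSE}^{\rm poly}_k(j|S)\le K^kk^{-k}.$$
*In every other case, $\sup_kk^{ck}\,\mathrm{MSE}^{\rm poly}_k(j|S)=\infty$ for all $c>0$.*

**Proof:** Up to a constant factor, $g_v(z)=e^{-z\cdot z/2}\sum_\gamma\xi_\gamma z^\gamma/\sqrt{\gamma!}$ with independent standard normal $\xi_\gamma$. Thus $f_v$ is almost surely entire with $|f_v(z)|\le Ke^{K|z|^2}$. By Cauchy's estimates, its absolute Taylor coefficients of degree $l\ge1$ sum to at most $K^ll^{-l/2}$. This proves the first claim.

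Conversely, suppose that $\mathrm{MSE}^{\rm poly}_k(j|S)\le Kk^{-ck}$ for all $k$, and let $\pi_k$ be optimal polynomials. Take a cube on which $X_S$ has a density bounded below. Expansion in Legendre polynomials on this cube gives
$$|\pi_{k+1}(z)-\pi_k(z)|\le\big(K(1+|z|)\big)^{k+1}k^{-ck/2},\qquad z\in\mathbb C^{|S|}.$$
So $\pi_k$ converges to an entire function of finite order. For some $n$, the following event $\mathcal A_n$ therefore occurs: $X_j=H(X_S)$ on $\mathcal T$ for an entire $H$ with $|H(z)|\le n\exp(|z|^n)$. We show that, almost surely, $\mathcal A_n$ forces $j$ to be a non-source with $\mathrm{pa}(j)\subseteq S$.

*Step 1: the parents of involved nodes are polynomials in $X_S$.* Let $v$ be involved, let $\rho$ be the covariance of $f_v$, and let $z$ be rational. Consider the set of $\varepsilon$ for which $\mathcal A_n$ still holds after adding $\varepsilon\rho(\cdot-z)$ to $f_v$. By (4) and Lebesgue's density theorem, almost surely on $\mathcal A_n$ this set has positive length in every neighborhood of zero.

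At the center $t_0$ of $\mathcal T$, almost surely $D_S$ has full rank and $\kappa_v\ne0$. The holomorphic implicit function theorem expresses $X_j$ in the perturbed system as a bounded holomorphic function $\Psi(\varepsilon,x)$ near $(0,x_0)$, where $x=X_S$ and $x_0=X_S(t_0)$. Its Taylor coefficients in $x$ satisfy $|\psi_\gamma(\varepsilon)|\le K^{|\gamma|+1}$. On a compact set $F$ of positive length, the growth bound in $\mathcal A_n$ improves this to $K^{|\gamma|+1}|\gamma|^{-|\gamma|/n}$. By (11) and Cauchy's estimate,
$$|\psi_\gamma'(0)|\le K^{|\gamma|+1}|\gamma|^{-\theta|\gamma|/n}.$$
Write $X_{\mathrm{pa}(v)}=a(x)$ near $x_0$. By Lemma 1(iii), we have shown that
$$\partial_\varepsilon\Psi(0,x)=\kappa_v(x)\,\rho(a(x)-z) \tag{12}$$
extends to an entire function of finite order, for every rational $z$.

Fix $p\in\mathrm{pa}(v)$ and an integer $l\ge1$. Take $z$ to be $1/l$ times the $p$-th unit vector, and divide (12) by its value for $z=0$. This shows that
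$$M_l=\exp\big((L_v)_{pp}^2\,a_p/l\big)$$
is a quotient of entire functions of finite order, with a denominator that does not vanish at $x_0$.

On each complex line through $x_0$, we have $M_1=M_l^l$ for all $l$. So $M_1$ has neither zeros nor poles on the line. By Hadamard's factorization theorem, $a_p$ is a polynomial on the line, with a degree bound independent of the line. Hence $a_p$ is a polynomial. By analyticity, $X_p=a_p(X_S)$ on all of $\mathcal T$.

*Step 2: these parents belong to $S$.* Suppose $p\notin S$. By Lemma 1(i) and (ii), $(S,p)$ is a relation and involves some node $v'$. Repeat Step 1 for this relation, using the event that $X_p$ is a polynomial of degree at most $n'$ in $X_S$.

Now the $\psi_\gamma$ with $|\gamma|>n'$ vanish on $F$, hence identically. Thus the functions (12) are polynomials. On each line, $M_1$ is then rational without zeros or poles, and therefore constant. So the parents of $v'$ are constant near $t_0$. This has probability zero by Assumption 2 and Lemma 2(i).

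*Step 3.* All parents of involved nodes lie in $S$. Since $j\notin S$, no child of $j$ is involved. By Lemma 1(ii), $j$ itself is involved. Hence it is a non-source with $\mathrm{pa}(j)\subseteq S$. $\square$

## 4 Algorithm

Both theorems lead to the same procedure. It assigns an *error* and a *score* to each pair $(S,j)$ with $S\neq\emptyset$ and $j\notin S$.

- In case 3(a), both are $\mathrm{MSE}_k(j|S)$.
- In case 3(b), the error is $\mathrm{MSE}^{\rm poly}_k(j|S)$ and the score is $\max_{1\le l\le k}l^{l/2}\,\mathrm{MSE}^{\rm poly}_l(j|S)$.

> **Algorithm 1.** Graph inference from underfitted regression errors.
>
> 1. Keep the pairs $(S,j)$ whose error is at most $1/k$.
> 2. Sort them by increasing $|S|$, and for equal $|S|$ by increasing score.
> 3. Start from the empty graph and go through the list. Add the arrows from $S$ to $j$ if $j$ has no parents yet and no directed cycle arises.

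The algorithm needs no knowledge of the sources or length scales, nor of the spectra in case (a). If all in-degrees are known to be at most $m$, it suffices to use the $O(d^{m+1})$ pairs with $|S|\le m$.

**Theorem 3 (Identification of the graph).** *Let Assumptions 1 and 2 hold.*

*(a) Under Assumptions 3(a) and 4, Algorithm 1 returns $G$ with probability tending to one.*

*(b) Under Assumption 3(b), almost surely there is $k_0$ such that, for every $k\ge k_0$, Algorithm 1 returns $G$ for all sufficiently small $\alpha\geq 0$.*

**Proof:** Call $(\mathrm{pa}(v),v)$ a true pair if $v$ is a non-source. We use three properties:

- (I) Every true pair has error below $1/k$.
- (II) Every pair with $r(S\cup\{j\})>r(S)$ has error above $1/k$.
- (III) Every competitor of $v$ has a larger score than the true pair of $v$.

In case (a), these hold with probability tending to one by Lemma 4, Lemma 2(ii) and Theorem 1.

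In case (b), first let $\alpha=0$. If $j$ is a non-source with $\mathrm{pa}(j)\subseteq S$, then (2) shows that $j$ is the only node involved in the relation $(S,j)$. Such a relation cannot be a competitor. By Theorem 2, the scores of competitors therefore tend to infinity, while those of true pairs stay bounded. Together with Lemma 2(ii), this gives (I)–(III) for large $k$. For fixed $k$ the polynomials have bounded coefficients, so the strict inequalities persist for small $\alpha$.

We now show by induction along the list that exactly the true pairs are accepted. If only true pairs have been accepted so far, the next true pair is accepted as well.

Suppose $(S,j)$ is the first false pair to be accepted. By (II), there is a relation $(S_0,j)$ with $S_0\subseteq S$. If $S_0=\mathrm{pa}(j)$, then $|S_0|<|S|$, so $j$ would already have its parents. Hence $S_0\ne\mathrm{pa}(j)$.

We claim that $(S_0,j)$ involves a node $v$ that has no parents yet and satisfies $\mathrm{pa}(v)\neq S_0$. If $j$ is involved, take $v=j$. Otherwise, consider the path $j\to v_1\to\dots\to v_n\in S_0$ from Lemma 1(ii). Each $v_i$ has a parent outside $S_0$. If all $v_i$ had already received their parents, the new arrow $v_n\to j$ would close a cycle. So one of them serves as $v$.

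By (I), the true pair of $v$ is on the list, and it must come after $(S,j)$. With Lemma 1(i), this gives
$$|S|\le|\mathrm{pa}(v)|\le|S_0|\le|S|.$$
Thus $S=S_0$, and $(S,j)$ is a competitor of $v$. By (III), the true pair of $v$ comes before $(S,j)$, a contradiction. $\square$

Although the errors in case (a) are very small, a polynomial number of observations can suffice to compare them.

**Proposition 2 (Sample size).** *In the setting of Theorem 3(a), suppose that the density of $T$ is bounded away from zero. Suppose also that $\tau_v(R)\le\exp(-R^\gamma)$ for all $v$, all large $R$ and some $0<\gamma<1$. Then there is $K_0=K_0(d,\gamma)$ such that Theorems 1 and 3(a) hold with the empirical distribution of $n\ge k^{K_0}$ independent observations in place of the distribution of $\tilde X$.*

**Proof:** Probabilities now include the sample. Split $g_v$ at frequency $R=k^{2/\gamma}$. By Sobolev embedding and the Cauchy–Schwarz inequality, the upper part is $O_P(\tau_v(R)^{1/4})=O_P(e^{-k})$ uniformly on compact sets. The derivatives of order $l$ of the lower part have standard deviation at most $KR^l$. So its Taylor polynomial of degree $\lceil R^2\rceil$ has uniform error $O_P(e^{-k})$.

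Likewise, every $h\in\mathcal H_{\lambda k}(S)$ is within $O(e^{-k})$ of its Taylor polynomial of degree $\lceil k^3\rceil$. Compose these approximations along $G$. Uniformly in $h$, the residual $\tilde X_j-h(\tilde X_S)$ is then within $O_P(e^{-k/2})$ of a polynomial in $T$ of degree at most $D=k^{K_1}$, where $K_1$ depends only on $d$ and $\gamma$.

An orthonormal basis of these polynomials has $O(D^s)$ members. By Legendre expansion, each has supremum $O(D^s)$ on $\mathcal T$. The squared Frobenius distance between the empirical Gram matrix and the identity is therefore $O_P(D^{4s}/n)$. For large $K_0$, empirical and population root mean-squared errors thus agree up to a factor $1+o_P(1)$ and a negligible additive term $O_P(e^{-k/2})$.

Finally, the sampled values of $T$ are $k^{-2}$-dense in $\mathcal T$ with probability tending to one, so (5) also remains valid. $\square$

## 5 Discussion

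Exact regression can fail under the assumptions of Theorem 1. Let $C$ have a continuous, positive, non-constant density $p$ on $[0,1]$. Let $E=\phi(C)+\alpha N$, where $\phi'>0$ and $N$ is bounded, centered, non-constant and independent of $C$. Scale both variables to $[0,1]$, as RECI does. Using $\phi^{-1}$ as a predictor shows that the ratio of the exact anticausal to the exact causal error has, as $\alpha\to0$, upper limit at most
$$\big(\phi(1)-\phi(0)\big)^2\int_0^1\frac{p(x)}{\phi'(x)^2}\,dx.$$
For $\phi'\propto p^{1/3}$, this equals $(\int p^{1/3})^3$, which is less than one by Jensen's inequality.

The strict inequality persists on an open set of mechanisms in $C^1[0,1]$. This set has positive probability, because a stationary Gaussian process as in Assumption 3 has full support in $C^1[0,1]$. Indeed, a continuous linear functional of variance zero would have an analytic Fourier transform that vanishes on a set of positive measure, so the functional is zero. On this open set, exact regression gives the wrong direction for small noise, while underfitted regression gives the right one with probability tending to one.

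The results have limits. Like the theorem of Blöbaum et al. (2019), they concern small noise. They are also asymptotic in the capacity, so they give no guarantee for a fixed two-parameter model on a noisy benchmark, and we report no experiments. Assumption 3 covers neither Matérn nor rational quadratic kernels. Assumption 2 excludes, for example, a complete graph on three nodes driven by a single source.

## 6 Conclusion

We showed that underfitting is itself a source of causal information. A regression on the wrong variables distorts the mechanisms that enter it, and a model of limited capacity pays for this distortion with an error that is larger by an unbounded factor. For the mechanisms considered here, this answers the closing question of Blöbaum et al. (2019) in the small-noise regime. The same comparison of errors identifies the entire causal graph when no parent is redundant. Whether it can be extended to graphs with redundant parents remains open.
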